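# The Worst-Case Probability of a Safety Violation under Stealthy Feedback Attacks on Linear Gaussian Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the probability that a critical state of a linear Gaussian control system leaves its safety region within a finite horizon. The worst case is taken over all stealthy causal attacks, including nonlinear and randomized ones, for any sets of channels that the attacker can read and corrupt. Suppose that stealthiness is measured, with a positive budget, by a Rényi divergence of order above one or by the receiver operating characteristic of the best detector. We then bound the probability from above and below using second-order cone programs of polynomial size. These programs give the exact exponent of the probability as the noise vanishes with the set of stealthy deterministic attacks held fixed.

For the Kullback–Leibler divergence, we assume that attack amplitudes are unconstrained and that no deterministic attack moves a critical state without moving the residual. Among attacks with Gaussian residuals, which include all strictly stealthy attacks, affine attacks are then extremal in the convex order for each critical state. Without the Gaussian restriction, and with a positive budget, we compute the small-noise limit of the probability. It is positive whenever the attacker can move a critical state.

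## I. Introduction

A vulnerability in a control system lets an intruder read some signals and corrupt others [2]. To decide which vulnerability to remove first, the operator needs to know how likely it is that a stealthy intruder makes the plant unsafe. The answer should not rest on a guess about the intruder's strategy.

Milošević, Sandberg, and Johansson [1] made this question independent of the detector by limiting the Kullback–Leibler (KL) divergence between attacked and nominal residuals. For six attack strategies, they computed the largest probability that a single critical state is unsafe at a single time. In each strategy the feedback part of the attack is fixed, and only a deterministic signal is optimized. They left the analysis of feedback attacks open.

Feedback attacks have mostly been studied with quadratic objectives. Bai *et al.* [3] bounded the long-run mean-square error and attained the bound for right-invertible systems. Guo *et al.* found optimal linear attacks on an estimator, without and with side information [4], [5], and Zhou *et al.* [6] removed the assumption of linearity. Zhou and Hu [7] treated adaptive attacks with a quadratic cost in continuous time. Second moments, however, do not determine the probability of a rare violation.

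More general objectives appear in [8] and [9]. Sasahara *et al.* [8] fix the detector and solve a Markov decision problem on an augmented state space. Patil *et al.* [9] assume that the defender observes the very disturbance that the attacker modifies. They also note that the KL divergence may be unsuitable on finite horizons. To our knowledge, no tractable method has been available that determines even the exponent of the violation probability over all causal attacks.

There are two obstacles. The decision variable is a randomized policy under partial observation. Moreover, stealthiness constrains the whole law of the residual, so an attacker who gambles on favorable noise must also hide the attempts that fail.

We make three contributions.

Firstly, we solve the problem at the level of exponents, with explicit nonasymptotic errors, for Rényi divergences of every order above one and for a constraint on the receiver operating characteristic (ROC) (Theorem 1). Both constraints coincide with that of [1] on deterministic injection attacks. No invertibility or information assumption is needed, and amplitude limits are allowed. The exponent is attained by a deterministic plan combined with a randomized rule for abandoning it.

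Secondly, we keep the KL constraint and allow any feedback that leaves the residual Gaussian, as the strategies of [1] do. Under Assumption 2 below, a convex program then gives the exact worst-case conditional value at risk of each critical state. It also gives each one-sided violation probability within the factor $\mathrm e$ (Theorem 2). With zero budget, this covers every stealthy attack.

Thirdly, under the same assumption, we show that a positive KL budget alone does not make violations rare, and we find their limiting probability (Theorem 3).

Several ideas are borrowed. The ROC constraint is the condition that defines Gaussian differential privacy [10]. Describing a rare failure by its most likely noise vector is classical in structural reliability [11]. Imposing one condition for each cut between past and future was suggested by Arveson's distance formula [12]. Tail bounds of the kind we derive from the convex order are known [13]. The use of rare, large attacks against an averaged stealthiness constraint appears in [14], [15].

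Sections II and III give the model and the problem. Section IV contains the results. Section V relates them to known strategies, Section VI gives an example, and Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $x_{0:N}$ for a stacked signal, and $T^+$ for the pseudoinverse of $T$. The measure $\mathcal N(m,I)$ is $\gamma_m$, and $\gamma=\gamma_0$. The standard normal distribution function is $\Phi$. The convex conjugate of $f$ is $f^*(q)=\sup_y\{q^\top y-f(y)\}$.

## II. Model Setup

We use the plant, estimator, controller, and residual of [1]:
$$
\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k)+v(k), & y(k)&=Cx(k)+w(k),\\
\hat x(k+1)&=(A-KC)\hat x(k)+Bu(k)+K\tilde y(k), & u(k)&=-L_{\hat x}\hat x(k)+L_{y_r}y_r,\\
\tilde r(k)&=\Sigma_r^{-1/2}\big(\tilde y(k)-C\hat x(k)\big), & z(k)&=Q_zx(k).
\end{aligned}\tag{1}
$$
The noises $v,w$ are independent, white, and Gaussian. The gain $K$ and the innovation covariance $\Sigma_r$ are those of the steady-state Kalman filter. The constant reference satisfies $\|Q_{y_r}y_r\|_\infty\le1$ with $Q_{y_r}$ invertible. The loop is stable and stationary before time $0$. The critical states $z(k)$ are safe when $\|z(k)\|_\infty<1$.

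From time $0$ onward,
$$
\tilde y(k)=y(k)+\Gamma_ya_y(k),\qquad \tilde u(k)=u(k)+\Gamma_ua_u(k),
$$
where $\Gamma_y,\Gamma_u$ select the corrupted channels. The vector $a(k)=(a_u(k),a_y(k))$ must lie in a closed convex polyhedron $\mathcal A\subseteq\mathbb R^{n_a}$ that contains $0$. A box models amplitude limits, and $\mathcal A=\mathbb R^{n_a}$ is allowed.

Before choosing $a(k)$, the attacker receives an observation $o(k)$. This is any fixed linear function of $x(k),\hat x(k),y(k),u(k)$, possibly with additional independent Gaussian noise. Observations may have been recorded since a finite time $N_s\le0$. The attacker knows the model and $y_r$.

Collect the normalized initial state at $N_s$ and all noises up to time $N$ in a vector $\xi\sim\mathcal N(0,I_n)$. Write $a=a_{0:N}$ and $\tilde r=\tilde r_{0:N}$. By linearity,
$$
\tilde r=D\xi+Ta,\qquad z_{1:N}=G\xi+Sa+Zy_r,\qquad DD^\top=I. \tag{2}
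$$
The last identity holds because the nominal residual is white.

Similarly, $o(k)$ equals $O_k\xi$ plus a known linear function of $y_r,a(0),\dots,a(k-1)$. The attacker can subtract this function. By induction on $k$, knowing the observations up to time $k$ is therefore equivalent to knowing $\Pi_k\xi$. Here $\Pi_k$ is the orthogonal projection onto the span $H_k$ of the rows of the matrices $O_j$, $j\le k$. These subspaces do not depend on the attack, and
$$
H_0\subseteq H_1\subseteq\dots\subseteq H_N\subseteq\mathbb R^n. \tag{3}
$$
We put $\Pi_k^\perp=I-\Pi_k$. All proofs use only (2) and (3), so we reuse the letters of (1) in them.

## III. Problem Formulation

### A. Decision Variables

An *attack* is a random sequence $a\in\mathcal A^{N+1}$ in which $a(k)$ is measurable with respect to $\mathcal F_k=\sigma(\omega,\Pi_k\xi)$. Here $\omega$ is arbitrary private randomness, independent of $\xi$. In particular, $\Pi_k^\perp\xi$ is independent of $\mathcal F_k$. We write $a_{\le k}$ for the sequence $a$ with its entries after time $k$ set to zero.

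An attack is *affine* if $a=\bar a+\Theta\xi+\eta$, where $\bar a$ is deterministic, $\eta$ is a private centered Gaussian vector, and $\Theta$ is *causal*: its $k$-th block row satisfies $\Theta_k=\Theta_k\Pi_k$.

### B. Impact Metrics

We consider the probability of any violation, together with the metric $I_1$ of [1]:
$$
I_0=\mathbb P(\|z_{1:N}\|_\infty\ge1),\qquad I_1=\max_j\mathbb P(|z_{1:N}^{(j)}|\ge1).
$$
Let $i=1,\dots,2n_zN$ index the entries of $z_{1:N}$ and of $-z_{1:N}$. Entry $i$ is the sum of a term linear in $y_r$ and of
$$
X_i=g_i^\top\xi+s_i^\top a,
$$
where $g_i^\top$ and $s_i^\top$ are signed rows of $G$ and $S$. Let $b_i$ be one minus the largest value of the reference term.

**Assumption 1.** Every admissible operating point is safe, that is, $b_i>0$ for all $i$.

### C. Stealthiness Constraints

Let $P$ be the law of $\tilde r$. Fix a budget $\epsilon\ge0$ and put $\mu=\sqrt{2(N+1)\epsilon}$. We consider three constraints.

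- **(S1), KL:** $\mathcal D(P\|\gamma)\le\mu^2/2$. This is the constraint of [1].
- **(S2), Rényi of order $\alpha\in(1,\infty)$:** $\frac1{\alpha-1}\ln\int(dP/d\gamma)^\alpha d\gamma\le\alpha\mu^2/2$, with $P\ll\gamma$.
- **(S3), ROC:** $P(\mathcal R)\le\Phi\big(\Phi^{-1}(\gamma(\mathcal R))+\mu\big)$ for every Borel set $\mathcal R$.

A deterministic attack has $P=\gamma_{Ta}$. For such an attack, each constraint is equivalent to $\|Ta\|\le\mu$; for (S3), this is the Neyman–Pearson lemma.

If $\mathcal R$ is viewed as an alarm region, (S3) has a direct meaning. At every false alarm rate, the attack is at least as hard to detect as a deterministic attack that uses the full budget of [1].

For $\epsilon=0$, all three constraints say $P=\gamma$. We call such attacks *strictly stealthy*.

### D. Problem Formulation

**Problem 1.** Given one of (S1)–(S3), find the suprema $I_0^*$ and $I_1^*$ of $I_0$ and $I_1$ over all admissible references and all attacks that satisfy the constraint.

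Let $p_i$ be the supremum of $\mathbb P(X_i\ge b_i)$ over these attacks. Since $\tilde r$ in (2) does not involve $y_r$,
$$
\max_ip_i\le I_1^*\le I_0^*\le\sum_ip_i. \tag{4}
$$

**Remark 1.** The *small-noise limit* is defined as follows. We multiply all noise covariances by $\nu^2$, divide $\epsilon$ by $\nu^2$, and let $\nu\to0$. This replaces $(T,G,\mu)$ by $(T/\nu,\nu G,\mu/\nu)$ and leaves the other data unchanged. Hence the set of stealthy deterministic attacks stays fixed.

## IV. Main Results

### A. Preliminaries

We associate a convex function $c$ and a constant $\tau$ with each of (S2) and (S3):

| | $c(m)$ | $c^*(q)$ | $\tau$ |
|---|---|---|---|
| (S2) | $\frac{\alpha-1}2(\lVert m\rVert^2-\mu^2)$ | $\frac{\lVert q\rVert^2}{2(\alpha-1)}+\frac{(\alpha-1)\mu^2}2$ | $1-\mathrm e^{-(\alpha-1)\mu^2/2}$ |
| (S3) | $0$ if $\lVert m\rVert\le\mu$, otherwise $+\infty$ | $\mu\lVert q\rVert$ | $2\Phi(\mu)-1$ |

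Put $\theta=\tau/(2(N+1))$. The first two lemmas give a necessary and a sufficient condition for stealthiness. Lemmas 1–4 are proved in the Appendix.

**Lemma 1.** Under (S2) or (S3), $\ln\mathbb E\,\mathrm e^{q^\top\tilde r}\le\frac12\|q\|^2+c^*(q)$ for all $q$.

**Lemma 2.** Let $\mu>0$, and let $c(m_k)<\infty$ for $k=0,\dots,N$. A probability measure $P$ satisfies the corresponding constraint (S2) or (S3) if
$$
(1-\theta)\gamma\le P\le\gamma+\theta\sum_{k=0}^N\mathrm e^{-c(m_k)}\gamma_{m_k}.
$$

We next introduce the finite-dimensional objects that replace policies. A *plan of level $J$* consists of deterministic $d\in\mathbb R^n$, $h_k\in H_k$, and $a^k\in\mathcal A^{N+1}$, for $k=0,\dots,N$, such that
$$
\begin{aligned}
&a^k(j)=a^N(j)\quad\text{for all }j\le k, &&\text{(C1)}\\
&\tfrac12\|d\|^2\le J, &&\text{(C2)}\\
&\tfrac12\|d-h_k\|^2+c(Dh_k+Ta^k)\le J\quad\text{for all }k. &&\text{(C3)}
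\end{aligned}
$$
The attacker hopes for the noise $d$ and intends to apply $a^N$. If it gives up after step $k$, it retreats along $a^k$. By deciding when to continue, it also shifts the apparent mean of the noise by $h_k$, which can mask the retreat.

For a given $i$, the *reach* of a plan is $g_i^\top d+s_i^\top a^N$. Define
$$
J_i=\inf\{J:\text{some plan of level }J\text{ has reach at least }b_i\},\qquad J^*=\min_iJ_i, \tag{5}
$$
with $\inf\emptyset=\infty$. This is a second-order cone program with $O(Nn+N^2n_a)$ variables.

The next lemma dualizes (C3). Let
$$
\chi_k(q)=\sup\{-q^\top Ta':a'\in\mathcal A^{N+1},\ a'_{\le k}=0\},\qquad
\Psi_k(q)=\tfrac12\|\Pi_kD^\top q\|^2+c^*(q)+\chi_k(q).
$$

**Lemma 3.** Let $\mu\ge0$, $\bar a\in\mathcal A^{N+1}$, and $\frac12\|d\|^2\le J<\infty$. Suppose that
$$
q^\top(D\Pi_kd+T\bar a_{\le k})+\tfrac12\|\Pi_k^\perp d\|^2\le J+\Psi_k(q) \tag{6}
$$
for all $k$ and all $q$ with $\chi_k(q)<\infty$. Then there is a plan of level $J$ with this $d$ and with $a^N=\bar a$.

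The remaining two lemmas are used for the KL constraint.

**Lemma 4.** Let $\mathcal A=\mathbb R^{n_a}$, and let $a$ be an attack with $\mathbb E\|Ta\|^2<\infty$. There is an affine attack $a'$ such that $(\xi,Ta')$ and $(\xi,Ta)$ have the same mean and covariance.

**Lemma 5** (Talagrand [16]). If $\mathcal D(P\|\gamma)\le\mu^2/2$, there is a coupling of $\tilde r\sim P$ and $r'\sim\gamma$ with $\mathbb E\|\tilde r-r'\|^2\le\mu^2$.

### B. Problem 1 under the Rényi and ROC Constraints

**Theorem 1.** Let $\epsilon>0$, impose (S2) or (S3), and put $\ell=\sqrt{2\ln(2N+4)}$. Then, for every $i$,
$$
\frac{\tau}{4(N+1)}\exp\Big(-J_i-\ell\sqrt{2J_i-2c(0)}\Big)\le p_i\le\exp(-J_i). \tag{7}
$$
In particular, $p_i=0$ if and only if $J_i=\infty$. In the small-noise limit,
$$
\lim_{\nu\to0}\nu^2\ln I_0^*=\lim_{\nu\to0}\nu^2\ln I_1^*=-J^*, \tag{8}
$$
where $J^*$ is computed at $\nu=1$. Under (S3), with $\beta=\sqrt{2J^*}$,
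$$
\tfrac\tau2\,\mathrm e^{-(\beta+\ell)^2/2}\le I_1^*\le I_0^*\le2n_zN\,\mathrm e^{-\beta^2/2}. \tag{9}
$$

The lower bound is obtained with the following attack.

> **Algorithm 1.** Executing a plan
>
> 1. Set $a^{-1}=0$, $L_{-1}=1$, and $m_k=Dh_k+Ta^k$.
> 2. Draw $U$ uniformly from $[0,1]$.
> 3. At each time $k=0,\dots,N$:
>    - compute $L_k=\exp\big(h_k^\top\xi-\frac12\|h_k\|^2-c(m_k)\big)$;
>    - if $U\le\theta\min_{-1\le j\le k}L_j$, apply $a^N(k)$;
>    - otherwise, apply $a^{k-1}(k),\dots,a^{k-1}(N)$ for the rest of the horizon and make no further tests.

*Proof.* **Step 1: upper bound.** Take any stealthy attack and any $M>0$. Suppose that the event $\mathcal E=\{X_i\ge b_i,\ \|a\|\le M\}$ has probability $p>0$. Set
$$
d=\mathbb E[\xi\mid\mathcal E],\qquad\bar a=\mathbb E[a\mid\mathcal E]\in\mathcal A^{N+1},\qquad J=\ln(1/p).
$$
Then $g_i^\top d+s_i^\top\bar a\ge b_i$. For any $Y$ that is integrable on $\mathcal E$, Jensen's inequality gives
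$$
\mathbb E[Y\mid\mathcal E]\le J+\ln\mathbb E\,\mathrm e^Y. \tag{10}
$$
The choice $Y=d^\top\xi$ yields $\frac12\|d\|^2\le J$.

Fix $k$ and $q$ with $\chi_k(q)<\infty$, and let
$$
Y_0=q^\top(D\Pi_k\xi+Ta_{\le k}),\qquad Y=Y_0+d^\top\Pi_k^\perp\xi. \tag{11}
$$
Whatever the attacker does after time $k$,
$$
q^\top\tilde r\ge Y_0+q^\top D\Pi_k^\perp\xi-\chi_k(q).
$$
The variable $Y_0$ is $\mathcal F_k$-measurable, so it is independent of $\Pi_k^\perp\xi$. Lemma 1 therefore gives
$$
\ln\mathbb E\,\mathrm e^{Y_0}\le\tfrac12\|q\|^2+c^*(q)+\chi_k(q)-\tfrac12\|\Pi_k^\perp D^\top q\|^2=\Psi_k(q),
$$
where we used $\|D^\top q\|=\|q\|$. By independence again, $\ln\mathbb E\,\mathrm e^Y\le\Psi_k(q)+\frac12\|\Pi_k^\perp d\|^2$. On the other hand,
$$
\mathbb E[Y\mid\mathcal E]=q^\top(D\Pi_kd+T\bar a_{\le k})+\|\Pi_k^\perp d\|^2. \tag{12}
$$
Hence (10) implies (6). Lemma 3 gives $J_i\le J$, that is, $p\le\mathrm e^{-J_i}$. Letting $M\to\infty$ proves the upper bound.

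**Step 2: Algorithm 1 is a stealthy attack.** Take a plan of level $J$ with reach at least $b_i$. Since $h_k\in H_k$, the variable $L_k$ is $\mathcal F_k$-measurable, so the algorithm is causal.

Let $k^*\in\{-1,\dots,N\}$ be the last step at which the test succeeds, with $k^*=-1$ if it fails at once. By (C1), the whole applied sequence is $a^{k^*}$. For $k\ge0$, we have $\mathbb P(k^*=k\mid\xi)\le\theta L_k$. Weighting the law of $\xi$ by $L_k$ gives $\mathrm e^{-c(m_k)}\gamma_{h_k}$. Consequently,
$$
\mathbb P(k^*=k,\ \tilde r\in\mathcal R)\le\theta\,\mathbb E\big[L_k\mathbf 1\{D\xi+Ta^k\in\mathcal R\}\big]=\theta\,\mathrm e^{-c(m_k)}\gamma_{m_k}(\mathcal R).
$$
On the event $\{k^*=-1\}$, which contains $\{U>\theta\}$, we have $\tilde r=D\xi$. Thus $\mathbb P(k^*=-1,\ \tilde r\in\mathcal R)$ lies between $(1-\theta)\gamma(\mathcal R)$ and $\gamma(\mathcal R)$. By Lemma 2, the attack is stealthy.

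**Step 3: its probability of success.** If $k^*=N$ and $g_i^\top(\xi-d)\ge0$, then $X_i\ge b_i$. Therefore
$$
p_i\ge\theta\,\mathbb E\Big[\min_{-1\le k\le N}L_k\ \mathbf 1\{g_i^\top(\xi-d)\ge0\}\Big]. \tag{13}
$$
Change variables to $\xi=d+\zeta$ with $\zeta\sim\gamma$. This introduces the factor $\exp(-d^\top\zeta-\frac12\|d\|^2)$. Put $d_{-1}=d$ and $d_k=d-h_k$. For $k\ge0$, the product of this factor with $L_k$ is
$$
\exp\big(-d_k^\top\zeta-\tfrac12\|d_k\|^2-c(m_k)\big)\ge\exp(-J-d_k^\top\zeta)
$$
by (C3). The same lower bound holds for $k=-1$ by (C2).

Let $W=\max_{-1\le k\le N}d_k^\top\zeta$ and $\mathcal G=\{g_i^\top\zeta\ge0\}$, so that $\mathbb P(\mathcal G)\ge\frac12$. Jensen's inequality gives
$$
p_i\ge\tfrac\theta2\exp\big(-J-\mathbb E[W\mid\mathcal G]\big).
$$
Since $c\ge c(0)$ and $c(0)\le0$, every $d_k$ has norm at most $R=\sqrt{2J-2c(0)}$. Thus, for $\lambda>0$,
$$
\lambda\,\mathbb E[W\mid\mathcal G]\le\ln\big(2\,\mathbb E\,\mathrm e^{\lambda W}\big)\le\ln(2N+4)+\tfrac12\lambda^2R^2.
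$$
Optimizing over $\lambda$ gives $\mathbb E[W\mid\mathcal G]\le\ell R$. Letting $J$ approach $J_i$ proves (7).

**Step 4: consequences.** Under the scaling of Remark 1, the map $(d,h_k,a^k)\mapsto(d/\nu,h_k/\nu,a^k)$ is a bijection between plans. It preserves the reach and divides the level by $\nu^2$. The square root in (7) is then of order $1/\nu$, and $\tau\to1$. Together with (4), this proves (8). Under (S3), we have $c(0)=0$ and $\mathrm e^{\ell^2/2}=2N+4$, so (4) and (7) give (9). ∎

**Remark 2.** Under (S3), Lemma 1 uses only alarm regions that are half-spaces. The exponent is therefore the same whether the attacker must evade all detectors or only linear threshold detectors.

**Remark 3.** By (9), $\beta$ determines $\sqrt{-2\ln I_0^*}$ up to an additive error of order $\sqrt{\ln(2n_zN/\tau)}$, whatever the system matrices and the state dimension. The two probability bounds themselves can be many orders of magnitude apart. The sharper lower bound (13) can be evaluated by simulation.

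### C. The KL Constraint with Gaussian Residuals

**Assumption 2.** $\mathcal A=\mathbb R^{n_a}$ and $\operatorname{null}(T)\subseteq\operatorname{null}(S)$.

The second condition is the counterpart of Assumption 3 in [1]. If it fails and $\mathcal A=\mathbb R^{n_a}$, invisible deterministic attacks already give $I_1^*=1$. Under Assumption 2, $s_i^\top=M_iT$ with $M_i=s_i^\top T^+$.

An affine attack is described by $\bar a$, a causal $\Theta$, and $V=\operatorname{Cov}(a)\succeq\Theta\Theta^\top$. Every such triple occurs. The residual covariance
$$
\Sigma=I+T\Theta D^\top+D\Theta^\top T^\top+TVT^\top
$$
is affine in these variables. For $t\ge0$, maximizing the mean of $X_i$ plus $t$ standard deviations under (S1) is therefore the convex problem
$$
\begin{aligned}
\psi_i(t)=\sup\quad&s_i^\top\bar a+t\sqrt{\|g_i\|^2+2s_i^\top\Theta g_i+s_i^\top Vs_i}\\
\text{subject to}\quad&\Theta\text{ causal},\quad V\succeq\Theta\Theta^\top,\quad\|T\bar a\|^2+\operatorname{tr}(\Sigma-I)-\ln\det\Sigma\le\mu^2.
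\end{aligned}\tag{14}
$$
Let $t_i\in[0,\infty]$ be the infimum of those $t\ge0$ for which the objective is at least $b_i$ at some feasible point. It can be found by bisection.

For a standard normal scalar $\zeta$ and $p\in(0,1]$, put $\kappa(p)=\mathbb E[\zeta\mid\Phi(-\zeta)\le p]$. This is the largest conditional mean of $\zeta$ on an event of probability $p$. The conditional value at risk is
$$
\operatorname{CVaR}_p(X)=\inf_t\{t+\mathbb E(X-t)_+/p\}.
$$
For a Gaussian variable, it equals the mean plus $\kappa(p)$ standard deviations.

**Theorem 2.** Let Assumption 2 hold, and fix $i$.

(a) Consider any attack whose residual $\tilde r$ is a nondegenerate Gaussian vector. There is an affine attack with the same residual law whose critical variable $X_i'$ satisfies
$$
\mathbb Ef(X_i)\le\mathbb Ef(X_i'),\qquad\mathbb P(X_i\ge b)\le\mathrm e\cdot\mathbb P(X_i'\ge b)
$$
for all convex $f:\mathbb R\to\mathbb R$ and all $b\in\mathbb R$.

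(b) Restrict Problem 1 under (S1) to attacks with Gaussian $\tilde r$; this is no restriction when $\epsilon=0$. Over this class,
$$
\sup\operatorname{CVaR}_p(X_i)=\psi_i(\kappa(p)),\qquad\Phi(-t_i)\le p_i\le\mathrm e\,\Phi(-t_i).
$$

*Proof.* Steps 1 and 2 prove (a) for strictly stealthy attacks. We use plans for (S3) with $\mu=0$, so that (C3) forces $Dh_k+Ta^k=0$.

Let $\sigma$ be the largest reach of a plan of level $\frac12$. It is attained, because the reach equals $g_i^\top d-M_iDh_N$ and the feasible $(d,h_0,\dots,h_N)$ form the intersection of a subspace with a compact set. By scaling, plans of level $\kappa^2/2$ have reach at most $\sigma\kappa$. Plans of level $0$ have reach $0$.

**Step 1: domination by $\mathcal N(0,\sigma^2)$.** Let $\tilde r\sim\gamma$, and let $\mathcal E$ be any event of probability $p>0$. The vector $Ta=\tilde r-D\xi$ is integrable. Put $d=\mathbb E[\xi\mid\mathcal E]$, and choose $\bar a$ with $T\bar a=\mathbb E[Ta\mid\mathcal E]$. Since $\|d\|^2=\mathbb E[d^\top\xi\mid\mathcal E]\le\kappa(p)\|d\|$, we have $\|d\|\le\kappa(p)$.

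Because $\mathcal A=\mathbb R^{n_a}$, the condition $\chi_k(q)<\infty$ means that $q^\top Ta'=q^\top Ta'_{\le k}$ for every sequence $a'$. For such $q$, the variables (11) satisfy (12), and
$$
q^\top\tilde r=Y_0+q^\top D\Pi_k^\perp\xi
$$
with independent summands. Dividing characteristic functions shows that $Y_0\sim\mathcal N(0,\|\Pi_kD^\top q\|^2)$. Hence $Y$ is centered Gaussian with variance $v^2=2\Psi_k(q)+\|\Pi_k^\perp d\|^2$, and
$$
\mathbb E[Y\mid\mathcal E]\le\kappa(p)v\le\tfrac12\kappa(p)^2+\tfrac12v^2.
$$
By (12), this is (6) with $J=\kappa(p)^2/2$. Lemma 3 gives a plan of this level whose reach is $\mathbb E[X_i\mid\mathcal E]$. Thus
$$
\mathbb E[X_i\mid\mathcal E]\le\sigma\kappa(p). \tag{15}
$$
For $p=1$ the level is $0$, so $\mathbb EX_i=0$.

Applying (15) to $\mathcal E=\{X_i>t\}$, when this event has positive probability, gives
$$
\mathbb E(X_i-t)_+\le p(\sigma\kappa(p)-t)=\mathbb E\big[(\sigma\zeta-t)\mathbf 1\{\Phi(-\zeta)\le p\}\big]\le\mathbb E(\sigma\zeta-t)_+.
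$$
Equal means and these inequalities for all $t$ imply $\mathbb Ef(X_i)\le\mathbb Ef(\sigma\zeta)$ for every convex $f$ [17, Sec. 3.A].

For the tail bound we may assume $\sigma>0$, since otherwise $X_i=0$ almost surely. If $p=\mathbb P(X_i\ge b)>0$, then (15) gives $b\le\sigma\kappa(p)$. The function $\ln\Phi$ is concave and $\Phi(-\zeta)$ is uniform on $[0,1]$. Therefore
$$
\ln\Phi(-b/\sigma)\ge\ln\Phi(-\kappa(p))\ge\mathbb E[\ln\Phi(-\zeta)\mid\Phi(-\zeta)\le p]=\ln p-1.
$$

**Step 2: an affine attack attains $\mathcal N(0,\sigma^2)$.** Take a plan of level $\frac12$ with reach $\sigma$, and set $h_{-1}=0$ and $a^{-1}=0$. Define the unit vectors
$$
u_k=\Big(d-h_k,\ \sqrt{1-\|d-h_k\|^2}\Big)\in\mathbb R^{n+1},\qquad k=-1,\dots,N,
$$
and put $v_k=u_k-u_{k-1}$. Let $\eta_0$ be a private standard normal scalar. Starting from $\xi_{-1}=(\xi,\eta_0)$, define
$$
\lambda_k=-\frac{2v_k^\top\xi_{k-1}}{\|v_k\|^2},\qquad\xi_k=\xi_{k-1}+\lambda_kv_k,\qquad a=\sum_{k=0}^N\lambda_k(a^k-a^{k-1}),
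$$
with $\lambda_k=0$ when $v_k=0$.

The first $n$ entries of $v_k$ form the vector $h_{k-1}-h_k\in H_k$. By induction, $\lambda_k$ is a linear function of $(\Pi_k\xi,\eta_0)$. Since $a^k-a^{k-1}$ vanishes before time $k$, the sequence $a$ is an affine attack.

We have $T(a^k-a^{k-1})=D(h_{k-1}-h_k)$, so $\tilde r=[D\ \ 0]\,\xi_N$. Each update of $\xi_k$ is an orthogonal reflection or the identity. Hence $\xi_N$ is standard Gaussian and $\tilde r\sim\gamma$.

Finally, $X_i$ is a linear functional of $\xi_{-1}$. Evaluate it at the unit vector $\xi_{-1}=u_{-1}$. Since $\|u_k\|=\|u_{k-1}\|$, induction gives $\xi_k=u_k$ for all $k$. Thus $Ta=-Dh_N=Ta^N$, and the functional takes the value $\sigma$. The standard deviation of $X_i$ is therefore at least $\sigma$. By Step 1, it equals $\sigma$.

**Step 3: general Gaussian residuals.** Suppose that $a$ gives $\tilde r\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$. Take $a'=\bar a+\Theta\xi+F\eta'$ from Lemma 4, with $\eta'$ standard Gaussian and independent of $(\omega,\xi)$. Its residual also has law $\mathcal N(m,\Sigma)$. It can therefore be written as $m+\Sigma^{1/2}D'\xi'$, where $\xi'=(\xi,\eta')$ and $D'D'^\top=I$.

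For an attack of the form $a'+a''$, there is a fixed vector $g'$ such that
$$
\Sigma^{-1/2}(\tilde r-m)=D'\xi'+\Sigma^{-1/2}Ta'',\qquad X_i-s_i^\top\bar a=g'^\top\xi'+s_i^\top a''.
$$
This is a model of the form (2)–(3), with subspaces $H_k\times\mathbb R^{\dim\eta'}$, and it satisfies Assumption 2. In this model, $a''=a-a'$ is strictly stealthy. Steps 1 and 2 provide a strictly stealthy affine $a''$ that dominates it. Adding $a'$ proves (a).

**Step 4: part (b).** The attack supplied by (a) has the same residual law, so it also satisfies (S1). The formula for CVaR follows from (a) and (14).

For every $t>t_i$, some feasible affine attack has $\mathbb P(X_i\ge b_i)\ge\Phi(-t)$. This gives the lower bound on $p_i$.

If $t_i>0$, then for every feasible affine attack and every $t\in[0,t_i)$, the mean plus $t$ standard deviations is below $b_i$. Its violation probability is thus at most $\Phi(-t_i)$, and (a) gives the upper bound. If $t_i=0$, the upper bound holds because $\mathrm e/2>1$. ∎

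### D. The KL Constraint without Restrictions

Under Assumption 2, a stealthy deterministic attack can shift $X_i$ by at most $\mu\|M_i\|$. Define
$$
\rho=\max_i\frac{\mu\|M_i\|}{b_i},\qquad\Delta=\max_i\frac{2\|M_i\|+\|g_i\|}{b_i}.
$$
We exclude the trivial case $\Delta=0$. If $\rho<1$, deterministic attacks succeed with exponentially small probability in the small-noise limit. General attacks do much better.

**Theorem 3.** Let Assumption 2 hold, let $\epsilon>0$, and impose (S1). For every $\delta\in(0,1)$,
$$
\min\Big\{1,\frac{\rho^2}{(1+\delta)^2}\Big\}\Big(1-\mathrm e^{-\delta^2/(2\Delta^2)}\Big)\le I_1^*\le I_0^*\le\frac{\rho^2}{(1-\delta)^2}+2n_zN\,\mathrm e^{-\delta^2/(2\Delta^2)}.
$$
In the small-noise limit, $I_0^*$ and $I_1^*$ converge to $\min\{1,\rho^2\}$.

*Proof.* Realize the coupling of Lemma 5 on an extension of the probability space. Then
$$
X_i=M_i(\tilde r-r')+W_i,\qquad W_i=M_ir'+(g_i^\top-M_iD)\xi.
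$$
The two summands of $W_i$ are centered Gaussian variables whose standard deviations add up to at most $\Delta b_i$. Whatever their dependence, Hölder's inequality gives $\mathbb E\,\mathrm e^{\lambda W_i}\le\mathrm e^{\lambda^2\Delta^2b_i^2/2}$. Hence $\mathbb P(W_i\ge\delta b_i)\le\mathrm e^{-\delta^2/(2\Delta^2)}$.

If a violation occurs while $W_i<\delta b_i$ for all $i$, then $\rho\|\tilde r-r'\|\ge(1-\delta)\mu$. By Markov's inequality, this has probability at most $\rho^2/(1-\delta)^2$. The upper bound follows.

For the lower bound, assume $\rho>0$ and let $i$ attain it. Choose a deterministic $\bar a$ with
$$
s_i^\top\bar a=(1+\delta)b_i,\qquad\|T\bar a\|=(1+\delta)\mu/\rho.
$$
Apply $\bar a$ with probability $\min\{1,\rho^2/(1+\delta)^2\}$, and otherwise apply $0$. By convexity of the KL divergence, (S1) holds. When $\bar a$ is applied, $X_i\ge b_i$ unless $g_i^\top\xi<-\delta b_i$. The Gaussian tail bound and (4) finish this part.

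Finally, the scaling of Remark 1 fixes $\rho$ and multiplies $\Delta$ by $\nu$. Let $\nu\to0$ and then $\delta\to0$. ∎

The choice of divergence thus decides whether violations can be certified as rare. If $0<\rho<1$, order one gives the limit $\rho^2$, while every order $\alpha>1$ gives the exponent (8).

## V. Attack Strategies Compatible with Problem 1

Suppose that $\mathcal A=\mathbb R^{n_a}$ and that the attacker reads the channels it corrupts. Then every strategy of [1] is an affine attack.

### A. Denial of Service, Rerouting, and Sign Alternation

These strategies apply a matrix $\Lambda_y$ that differs from the identity only on the corrupted sensors. They correspond to $a_y(k)=\Gamma_y^\top(\Lambda_y-I)y(k)$, and likewise for the actuators.

Step 2 of the proof of Theorem 2 shows that sign changes have a special role. For each critical state, a worst strictly stealthy attack in the convex order consists of at most $N+1$ reflections and uses one private Gaussian number. This extends the sign reversal of [4] to arbitrary attacker resources.

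### B. Injection and Replay

False data and bias injections are deterministic attacks. Replay corresponds to $a_y(k)=\Gamma_y^\top\big(y(k-N-1)-y(k)\big)$ with $N_s=-N-1$.

Problem (14) optimizes over all these strategies and all other affine feedback laws at once. The upper bound of Theorem 1 also covers every causal rule for switching among them, provided that the resulting attack satisfies (S2) or (S3).

## VI. Numerical Example

### A. System Model

We give an instance of (2)–(3) that can be analyzed by hand. The attacker adds $a(k)\in\mathbb R$ to the flow of a pump. A meter with unit noise variance reports the deviation one step later:
$$
\tilde r(k)=\xi^{(k)}+a(k-1),\qquad k=0,\dots,N,\qquad a(-1)=0.
$$
There is no process noise. A tank overflows if the excess volume $X=\sum_{k<N}a(k)$ reaches $b$. We impose (S3) with $\mu>0$, and write $\beta=\sqrt{2J}$, where $J$ is the value of (5) for this variable.

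### B. Risk Assessment

*Vulnerability 1: access to the pump only.* Here $H_k=\{0\}$, so (C3) forces $\|Ta^N\|\le\mu$. If $b>\mu\sqrt N$, then (5) is infeasible. By Theorem 1, the overflow probability is zero for every stealthy attack, including randomized ones.

*Vulnerability 2: the attacker can also read the meter.* Now $H_k$ is spanned by coordinates $0,\dots,k$. For $k<N$, entry $k+1$ of $m_k=h_k+Ta^k$ is $a^N(k)$, so $|a^N(k)|\le\mu$. Overflow is thus impossible if $b>\mu N$. For $\mu\sqrt N<b\le\mu N$, we claim that
$$
\frac12\Big(\frac b{\sqrt N}-\mu\Big)\le\beta\le\frac12\Big(\frac b{\sqrt N}-\sqrt{\mu^2-b^2/N^2}\Big). \tag{16}
$$

For the left inequality, every plan of level $J'$ with reach at least $b$ satisfies
$$
b/\sqrt N\le\|Ta^N\|\le\mu+\|h_N\|\le\mu+2\sqrt{2J'}.
$$
For the right inequality, put $u=b/N$ and $u'=\sqrt{(\mu^2-u^2)/N}<u$. Use the following plan, with all unspecified entries zero:

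- $a^k(j)=u$ for $j\le\min\{k,N-1\}$;
- $h_k$ has entries $u'-u$ in positions $1,\dots,k$;
- $d$ has entries $(u'-u)/2$ in positions $1,\dots,N$.

Then $\|m_k\|^2\le Nu'^2+u^2=\mu^2$ and $\|d\|=\|d-h_k\|=\sqrt N(u-u')/2$. This proves (16).

For $N=100$ and $\mu=2$, we obtain the following values of $\beta$.

| $b$ | Vulnerability 1 | Vulnerability 2 |
|---|---|---|
| 40 | $\infty$ | between 1.00 and 1.03 |
| 100 | $\infty$ | between 4.00 and 4.14 |
| 160 | $\infty$ | between 7.00 and 7.40 |

Reading a sensor that it cannot corrupt raises the largest volume the attacker can deliver with positive probability from $\mu\sqrt N$ to $\mu N$. The attacker continues mainly when the noise has concealed its earlier injections. It can then spend the same detectability budget again.

### C. Comparison with Affine Attacks

Affine attacks miss this risk entirely. Suppose that $\tilde r(k+1)\sim\mathcal N(m,s^2)$. Applying (S3) to threshold alarms gives $(m-t)/s\le\mu-t$ for all real $t$, which forces $s=1$. Since $s^2=1+\operatorname{Var}a(k)$, the input $a(k)$ is deterministic for every $k<N$.

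Thus, for $\mu\sqrt N<b\le\mu N$, every affine attack satisfying (S3) has overflow probability zero. Algorithm 1 achieves a positive probability with the optimal exponent.

## VII. Conclusion and Future Work

We estimated the safety violation probability of a linear Gaussian system over all causal attacks with given resources. Under Rényi and ROC constraints, second-order cone programs give two-sided bounds and the exact small-noise exponent. Under the KL constraint and Assumption 2, affine attacks are extremal for each critical state among attacks with Gaussian residuals. Unrestricted attacks with a positive KL budget achieve the limiting probability $\min\{1,\rho^2\}$.

We have not determined whether the square-root term in (7) is necessary. Also, Theorem 2 treats one critical variable at a time, so the worst-case value of $\mathbb E\|z_{1:N}\|_\infty$, the second metric of [1], remains open for feedback attacks.

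## Appendix: Proofs of the Lemmas from Section IV-A

*Proof of Lemma 1.* Let $L=dP/d\gamma$. Constraint (S2) is equivalent to
$$
\|L\|_{L^\alpha(\gamma)}\le C_\alpha:=\mathrm e^{(\alpha-1)\mu^2/2}.
$$
Hölder's inequality gives
$$
\mathbb E\,\mathrm e^{q^\top\tilde r}\le C_\alpha\exp\Big(\frac{\alpha\|q\|^2}{2(\alpha-1)}\Big)=\exp\big(\tfrac12\|q\|^2+c^*(q)\big).
$$
Under (S3), for $q\ne0$ we have $\mathbb P(q^\top\tilde r>t\|q\|)\le\Phi(\mu-t)$ for all $t$. Hence $q^\top\tilde r$ is stochastically dominated by $\mathcal N(\mu\|q\|,\|q\|^2)$, which gives the claim. ∎

*Proof of Lemma 2.* For (S2), we have $\|d\gamma_m/d\gamma\|_{L^\alpha(\gamma)}=\mathrm e^{c(m)}C_\alpha$. The triangle inequality gives
$$
\|L\|_{L^\alpha(\gamma)}\le1+\tfrac\tau2C_\alpha\le C_\alpha,
$$
because $\tau=1-1/C_\alpha$.

For (S3), we may assume $\gamma(\mathcal R)=\Phi(t)$ with $t$ finite, since $P\ll\gamma$. The ratio $\Phi(t)/\Phi(t+\mu)$ is nondecreasing in $t$, because $\ln\Phi$ is concave. By the Neyman–Pearson lemma, $\gamma_{m_k}(\mathcal R)\le\Phi(t+\mu)$.

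If $t\le0$, the ratio is at most $\Phi(0)/\Phi(\mu)=1/(1+\tau)\le1-\tau/2$. Thus
$$
P(\mathcal R)\le\Phi(t)+\tfrac\tau2\Phi(t+\mu)\le\Phi(t+\mu).
$$
If $t\ge0$, then $\Phi(-t-\mu)/\Phi(-t)\le\Phi(-\mu)/\Phi(0)=1-\tau$. Thus
$$
1-P(\mathcal R)\ge(1-\theta)\Phi(-t)\ge\Phi(-t-\mu).
$$
Both cases give (S3). ∎

*Proof of Lemma 3.* Fix $k$. The set $\mathcal T=\{Ta':a'\in\mathcal A^{N+1},\ a'_{\le k}=0\}$ is a linear image of a polyhedron, so it is closed and convex. Define
$$
f(y)=\inf\{\tfrac12\|u\|^2+c(m):\ u\in H_k,\ Du+m-y\in\mathcal T\}.
$$
This function is convex, bounded below, and finite at $0$. The objective has compact sublevel sets in $(u,m)$, and $\mathcal T$ is closed. Hence $f$ is lower semicontinuous, and the infimum is attained whenever it is finite.

Maximizing separately over $u$, $m$, and the element of $\mathcal T$ gives $f^*=\Psi_k$. A proper, lower semicontinuous convex function equals its biconjugate [18, Thm. 12.2]. With $y=D\Pi_kd+T\bar a_{\le k}$, condition (6) therefore says that
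$$
f(y)+\tfrac12\|\Pi_k^\perp d\|^2\le J.
$$
Take a minimizer $(u,m)$, and write $Du+m-y=Ta'$ as in the definition of $\mathcal T$. Put $h_k=\Pi_kd-u$ and $a^k=\bar a_{\le k}+a'$. Then
$$
Dh_k+Ta^k=m,\qquad\|d-h_k\|^2=\|u\|^2+\|\Pi_k^\perp d\|^2.
$$
This gives (C3). For $k=N$ we have $a'=0$, so $a^N=\bar a$ and (C1) holds. ∎

*Proof of Lemma 4.* Let $Q=\mathbb E[Ta\,\xi^\top]$. Put $H_{-1}=\{0\}$, $H_{N+1}=\mathbb R^n$, and
$$
\mathcal L_k=\{Ta':a'(j)=0\text{ for }j<k\},\qquad k=0,\dots,N+1.
$$
If $q\perp\mathcal L_k$, then $q^\top Ta$ depends only on $a(0),\dots,a(k-1)$. It is therefore independent of $v^\top\xi$ for every $v\perp H_{k-1}$. Hence $q^\top Qv=0$, which shows that $Qv\in\mathcal L_k$ for such $v$.

Choose an orthonormal basis of each space $H_k\cap H_{k-1}^\perp$. For each basis vector $v$, define $\Theta v$ to be a sequence that vanishes before time $k$ and satisfies $T\Theta v=Qv$. Then $\Theta$ is causal and $T\Theta=Q$.

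The remainder $Ta-\mathbb E[Ta]-Q\xi$ lies in the range of $T$ and is uncorrelated with $\xi$. Let $\Omega$ be its covariance. Take $\bar a=T^+\mathbb E[Ta]$ and an independent $\eta\sim\mathcal N(0,T^+\Omega T^{+\top})$. The attack $a'=\bar a+\Theta\xi+\eta$ has the required moments. ∎
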